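# Necessary and Sufficient Conditions for Column-Wise Sparsity Pattern Detection with I.I.D. Matrices at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation thresholding with a Gaussian matrix decides each index of a $k$-sparse vector in $\mathbb R^n$ from one column of the matrix, and its performance saturates at high signal-to-noise ratio (SNR). This paper asks how much of the loss is due to looking at one column at a time. We optimize over all scores computed from one column and the measurements, and over all i.i.d. entry distributions of bounded power. Let MAR be the minimum-to-average ratio and $S=\mathsf{SNR}\cdot\mathsf{MAR}$, and suppose that $S\to\infty$ and $S\le k$. For fixed $\mathsf{MAR}<1$ and $k\le n^{\theta_0}$, where $\theta_0>0$ depends on MAR, we find the least number of measurements for exact recovery, including its constant. When $\log k\log S=o(\log n)$, it is asymptotically $e$ times the number needed by maximum likelihood. When $k=n^\theta$ with $\theta\le\theta_0$, it is asymptotically $k\log k$, and the order $k\log k$ persists for every $\theta\in(0,1)$. Both penalties disappear when $\mathsf{MAR}=1$.

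**Index Terms:** compressed sensing, random matrices, self-noise, separate decoding, sparsity, thresholding.

## I. Introduction

Consider recovering the positions of the $k$ nonzero entries of $x\in\mathbb R^n$ from $y=Ax+d\in\mathbb R^m$, where $d$ is Gaussian noise. The simplest method correlates $y$ with each column $a_j$ of $A$ and keeps the indices with large correlations. For Gaussian $A$, Fletcher, Rangan and Goyal [1] proved that it succeeds with about

$$
m=\frac{2(1+\mathsf{SNR})}{\mathsf{SNR}\cdot\mathsf{MAR}}\,k\left(\sqrt{\log(n-k)}+\sqrt{\log k}\right)^2 \tag{1}
$$

measurements. This number stops improving as the SNR grows. They attribute the saturation to *self-noise*: the test of one component sees all the others as interference.

Three choices lie behind (1): the entries are Gaussian, the statistic is a correlation, and each column is examined without reference to the others. Only the last is needed for the indices to be scored separately. We therefore ask what that choice costs by itself. **If the entry distribution and the statistic are both chosen optimally, how much self-noise remains?**

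### A. Related Work

For detectors that use the whole matrix, a Gaussian necessary condition appears in [1], and Wang, Wainwright and Ramchandran [2] extended it to other i.i.d. ensembles. Sharp or nearly sharp sufficient conditions are given in [3], [4]. The high-SNR threshold of the lasso with Gaussian matrices is about $2k\log(n-k)$ [5].

Deciding each index separately goes back to Malyutov and Mateev [6]. For fixed $k$, they expressed a sufficient number of measurements through the mutual information between one entry and one measurement. Scarlett and Cevher [7] treated growing $k$ in group testing, obtaining rates within a factor $\log 2$ of optimal at low sparsity and a converse for Bernoulli designs. Those designs have one free parameter, whereas here the entry distribution is an arbitrary law on $\mathbb R$.

In compressed sensing, Count-Sketch [8] decodes one coordinate at a time. The closest constructions to ours are those of Li and Zhang:

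- With very heavy-tailed stable entries, about $k\log n$ noiseless measurements identify the zero coordinates in one scan [9].
- With Gaussian entries sparsified to density $1/k$, their minimum estimator uses about $ek\log n$ noiseless measurements, and their tie estimator about $1.551\,ek\log k$ [10]. Their guarantee under noise is of order $k\log n$.

We borrow from them the ideas of sparse entries, widely spread magnitudes, and searching for agreement among the ratios $y_i/a_{ij}$. We know of no earlier converse for column-wise detection that covers all entry distributions.

Several other ingredients come from multiple access. The constant $1/e$ and the benefit of unequal power levels are classical for ALOHA [11], [12]. Sparse [13] and discrete [14] inputs are known to help receivers that treat interference as noise. Our construction for equal magnitudes resolves collisions of bounded size, in the spirit of $T$-fold ALOHA [15].

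### B. Preview of Main Results

Let $S=\mathsf{SNR}\cdot\mathsf{MAR}$, and suppose that $S\to\infty$ and $S\le k$. For fixed $\mathsf{MAR}<1$ and $k\le n^{\theta_0(\mathsf{MAR})}$, the best column-wise scheme needs

$$
m\sim k\inf_{0<t<1}\frac{e^t}{1-t}\left[\left(\frac2t-2+\log t\right)\frac{2\log n}{\log S}+\log k\right] \tag{2}
$$

measurements. The main contribution is the necessity of (2), which holds for every i.i.d. ensemble meeting the power constraint. Sufficiency is attained by an explicit sparse distribution whose nonzero entries range over many orders of magnitude. Table I shows the two ends of (2), together with the different behavior at $\mathsf{MAR}=1$.

**Table I.** Leading-order number of measurements for $S\to\infty$, $S\le k$ and fixed MAR.

| | $\log k\log S=o(\log n)$ | $k=n^\theta$, $0<\theta<1$ |
|---|---|---|
| Gaussian correlation (sufficient, [1]) | $2k\log n/\mathsf{MAR}$ | $2(1+\sqrt\theta)^2k\log n/\mathsf{MAR}$ |
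| Best column-wise, $\mathsf{MAR}<1$ | $2e\,k\log n/\log S$ | $k\log k$ if $\theta\le\theta_0$; $\Theta(k\log k)$ for all $\theta$ |
| Best column-wise, $\mathsf{MAR}=1$ | $2k\log n/\log S$ | $\Theta(k\log n/\log S)$ |
| Unrestricted detector | $2k\log n/\log S$ | $\Theta(k\log n/\log S)$ |

### C. Paper Organization

Section II defines the model and the threshold function. Section III gives the necessary condition, and Section IV the sufficient conditions. Section V concludes, and the Appendix contains all proofs.

## II. Problem Statement

Let $y=Ax+d$, where $d$ is independent of $A$ and has i.i.d. $\mathcal N(0,1/m)$ entries. The entries of $A$ are i.i.d. Their law is called *admissible* if it has mean zero and variance at most $1/m$. The signal belongs to the class $\mathcal X$ of vectors whose support $I$ has size $k<n$ and which satisfy

$$
\|x\|^2\le\mathsf{SNR},\qquad \min_{j\in I}x_j^2\ge S/k,\qquad S=\mathsf{SNR}\cdot\mathsf{MAR}.
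$$

Thus $S/k$ is the guaranteed minimum component SNR of [1].

A *column-wise detector* is a measurable real score $f(a_j,y)$. It *succeeds* if

$$
\min_{j\in I}f(a_j,y)>\max_{j\notin I}f(a_j,y). \tag{3}
$$

Exact recovery by thresholding $f$ implies (3), even if the threshold is chosen afterwards. The law and the score may depend on $n,k,m,\mathsf{SNR}$ and $\mathsf{MAR}$. A sequence of schemes is *reliable* if its success probability tends to one uniformly over $\mathcal X$. Limits are as $n\to\infty$, and logarithms are natural.

Independence of the entries within a column is part of the question. If whole columns could be drawn from a small codebook known to the detector, the score could carry out joint decoding internally.

### A. Normalizations

From now on we rescale $A$, $x$ and $d$ so that

$$
d_i\sim\mathcal N(0,1),\qquad \mathbf E a_{ij}^2\le S/k,\qquad |x_j|\ge1\ \ (j\in I),\qquad \|x\|^2\le k/\mathsf{MAR}. \tag{4}
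$$

These constraints do not involve $m$, so surplus measurements can be discarded. Put

$$
\ell=\tfrac12\log S,\qquad u=\frac{\log n}{\ell},\qquad v=\log k .
$$

Define $\Psi$ on $(0,\infty)$ parametrically by

$$
\sigma=\frac2t-2+\log t,\qquad \Psi(\sigma)=(1-t)e^{-t},\qquad 0<t<1, \tag{5}
$$

and let

$$
\Lambda(u,v)=\inf_{\sigma>0}\frac{\sigma u+v}{\Psi(\sigma)} . \tag{6}
$$

The right side of (2) is $k\Lambda(u,v)$. Differentiation gives $\Psi'(\sigma)=t^2e^{-t}$. Hence $\Psi$ is increasing and concave, with $\Psi(0+)=0$, $\Psi'(0+)=1/e$ and $\Psi(\infty)=1$. It follows that

$$
\max\{eu,v\}\le\Lambda=O(u+v),\qquad \Lambda\sim eu\ \text{ if } v/u\to0,\qquad \Lambda\sim v\ \text{ if } u/v\to0. \tag{7}
$$

### B. Review of Unrestricted Detection

The following benchmark is of a standard type [2]–[4]. A short proof in our normalization is given in Appendix E.

**Proposition 1.** Let $k\to\infty$ and fix $\delta>0$. With Gaussian entries of variance $S/k$, maximum likelihood (ML) detection is reliable if

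$$
m\ge k+(1+\delta)\frac{2k\log(kn)}{\log(1+S/4)}.
$$

With any admissible law, every reliable detector needs $m\ge(1-o(1))\,2k\log(n/k)/\log(1+S)$.

In particular, if $S\to\infty$, $S\le k$ and $\log k=o(\log n)$, the unrestricted threshold is $(1+o(1))ku$.

## III. Necessary Condition for Column-Wise Detection

**Theorem 1.** Fix $\mathsf{MAR},\theta,\delta\in(0,1)$. Suppose that $S\to\infty$, $S\le k\le n^\theta$, and

$$
m\le(1-\delta)\,k\Lambda(u,v). \tag{8}
$$

There is a sequence of signals in $\mathcal X$ such that, for every sequence of admissible laws and column-wise detectors,

$$
\Pr(\text{success})\le\frac{K\,m}{k\log(n/k)}+o(1),\qquad K=C_0\log\frac{e}{1-\mathsf{MAR}}, \tag{9}
$$

where $C_0$ is an absolute constant.

*Proof:* See Appendix B.

*Remarks:*

1) By (7) and (8), $m/k=O(\log k)+o(\log n)$. If $\log k=o(\log n)$, the success probability therefore tends to zero. If $k\le n^{\theta_0}$ with $\theta_0=c/K$ for a small absolute $c>0$, it is at most $1/2+o(1)$.

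2) For every $\theta<1$, reliability requires
$$m\ge(1-o(1))\,k\min\{\log k,\ K^{-1}\log(n/k)\}.$$
At polynomial sparsity this is $\Omega(k\log k)$ throughout the range $S\le k$. At $S=k$, ML needs only $O(k)$ measurements.

3) The signal used in the proof has evenly spaced magnitudes, and the detector may know all of them. The obstruction comes from the spread of the magnitudes.

4) The formula has a simple interpretation. In each measurement, call the largest of the $k$ active matrix entries the *leader*. The proof shows that the leader receives information at most about the logarithm of its ratio to the runner-up or to the noise, whichever is larger. All other columns together receive $O(K)$ nats. The term $k\log k$ is the time needed for every active column to lead once. The factor $e$ arises because the probability that exactly one entry exceeds a given level is at most $1/e+o(1)$.

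## IV. Sufficient Conditions

### A. Unequal Magnitudes

For $t\in(0,1)$, with $\sigma$ as in (5), put $\lambda_t=t+2\log(1/t)>1$ and

$$
g(\lambda)=\min\left\{\frac1t,\ \max\{1,e^{(\lambda_t-\lambda)/2}\}\right\},\qquad
\varphi_t(\lambda)=\frac{2g(\lambda)-2-\log g(\lambda)}{\sigma}. \tag{10}
$$

The profile $\varphi_t$ equals one on $[0,t]$, decreases on $[t,\lambda_t]$, and vanishes afterwards. To generate an entry, draw $\lambda$ uniformly on $[0,k]$ and, independently, $U$ uniformly on $[-1,1]$. Set

$$
a=\lambda_t^{-1/2}\,U\,e^{\ell\varphi_t(\lambda)}\,\mathbf 1\{\lambda\le\lambda_t\}. \tag{11}
$$

This law is admissible. For a small $\eta>0$, use the score

$$
f(a_j,y)=\max_{b\in\mathcal B}\sum_{i=1}^m\left(\log\frac{|a_{ij}|}{1+|y_i-a_{ij}b|}-\eta\ell\right)_+ . \tag{12}
$$

Here $\mathcal B$ consists of the multiples $b$ of $e^{-\ell}$ with $\frac12\le|b|\le1+\sqrt{k/\mathsf{MAR}}$, and zero entries contribute zero.

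**Theorem 2.** Fix $\delta>0$. Suppose that $k\to\infty$, $S\to\infty$, $\log(1/\mathsf{MAR})=o(\log S)$, and

$$
m\ge(1+\delta)\,k\Lambda(u,v).
$$

Then, for suitable $t=t(n)$, $\eta$ and threshold levels, thresholding (12) with entries (11) is reliable.

*Proof:* See Appendix C.

Together with Theorem 1, this answers the question of the introduction.

**Corollary 1.** Fix $\mathsf{MAR}<1$. If $S\to\infty$ and $S\le k\le n^{\theta_0}$, the threshold for reliable column-wise detection, optimized over all admissible laws and scores, is $(1+o(1))k\Lambda(u,v)$.

*Remarks:*

1) Carrying out the minimization in (6) gives
$$\Lambda(u,v)=\frac{e^t}{t^2}\,u,\qquad\text{where}\qquad \frac vu=\frac1{t^2}-\frac3t+2-\log t .$$
Under the assumptions of Corollary 1 with $\log k=o(\log n)$, the cost relative to ML is therefore the factor $e^t/t^2$. It tends to $e$ as $v/u\to0$ and equals $4\sqrt e$ at $v/u=\log2$.

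2) As $t\to1$, the law (11) has one magnitude scale and density $1/k$, like the design of [10]. As $t\to0$, it spreads over many scales, like the design of [9]. The profile (10) is the optimal interpolation between them.

3) Theorem 2 requires neither $S\le k$ nor sublinear sparsity. For fixed $k/n$, it gives reliability with $(1+\delta)k\log k$ measurements. The leading constant is half that of the Gaussian lasso threshold [5] and $\mathsf{MAR}/8$ times that of (1).

### B. Equal Magnitudes

**Theorem 3.** For each $\delta>0$ there is a constant $C_\delta$ with the following property. If $\mathsf{MAR}=1$, $S\to\infty$, $S\le k$, and

$$
m\ge\frac{2k\,[(1+\delta)\log n+C_\delta\log k]}{\log S},
$$

then some admissible law and column-wise detector are reliable.

*Proof:* See Appendix D.

When $\log k=o(\log n)$, this matches the lower bound of Proposition 1, including the constant. When $k=n^\theta$, it matches in order. The hypothesis $\mathsf{MAR}<1$ in Theorem 1 is therefore essential.

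## V. Conclusions

For $S\to\infty$, $S\le k$ and fixed MAR, the self-noise limit of [1] separates as follows.

- *For very sparse signals, the saturation is avoidable.* If $\log k\log S=o(\log n)$ and $\mathsf{MAR}<1$, testing columns separately costs exactly a factor $e$ relative to ML.
- *At polynomial sparsity, a limit remains.* With $\mathsf{MAR}<1$, no admissible ensemble or score improves on the order $k\log k$.
- *Both effects are caused by unequal magnitudes.* Neither occurs at $\mathsf{MAR}=1$.

We have not determined the leading constant for $k>n^{\theta_0}$ or for bounded $S$. The converse also leaves open the range $S>k$.

## Appendix

Throughout, $C$ denotes an absolute constant that may change from line to line, and $D=m/k$.

### A. A Likelihood-Ratio Necessary Condition

Fix $x$ with $I=\{1,\dots,k\}$ and an admissible law $F$. Write a single measurement as

$$
Y=\sum_{j=1}^k\alpha_jx_j+d_0,
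$$

with $\alpha_j$ i.i.d. from $F$ and $d_0\sim\mathcal N(0,1)$. Let $p$ and $p_j$ be the densities of $Y$ and $Y-\alpha_jx_j$. Both are positive. Define

$$
\iota_j=\log\frac{p_j(Y-\alpha_jx_j)}{p(Y)},\qquad Z_j=\sum_{i=1}^m\iota_{ij},
$$

where $\iota_{ij}$ is the value of $\iota_j$ in row $i$. Then $e^{Z_j}$ is the density of the law of $(a_j,y)$ with respect to the product of its marginals. The next lemma adapts the usual change-of-measure converse [16], [7].

**Lemma 1.** Let $w>0$ and $\tau=\log\frac{n-k}{k}-2w$. Every score satisfies

$$
\Pr(\text{success})\le\Pr\Big(\min_{j\le k}Z_j>\tau\Big)+e^{-w}+\exp(-e^w).
$$

*Proof:* Let $B_y$ be the set of columns $a$ for which
$$F^{\otimes m}\{a':f(a',y)\ge f(a,y)\}\le e^w/(n-k).$$
Then $F^{\otimes m}(B_y)\le e^w/(n-k)$.

The inactive columns are independent of $y$ and of the active columns. Hence, if some active column lies outside $B_y$, the conditional probability of (3) is at most $\exp(-e^w)$.

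For each $j\le k$, a change of measure gives
$$\Pr(a_j\in B_y,\ Z_j\le\tau)\le e^{\tau+w}/(n-k)=e^{-w}/k.$$
A union bound completes the proof. ∎

### B. Proof of Theorem 1

Put $\gamma=(1-\mathsf{MAR})/2$ and choose

$$
x_j=(-1)^j(1+\gamma j/k),\qquad 1\le j\le k. \tag{13}
$$

Since $(1+\gamma)^2\le1/\mathsf{MAR}$, this signal satisfies (4). Its nonzero entries have magnitudes in $[1,3/2]$ and are at least $\gamma/k$ apart. Also, $|\sum_jx_j|\le3/2$.

By breaking ties at random, attach to each $\alpha_j$ a rank $\omega_j$, uniform on $(0,1)$, such that the pairs $(\alpha_j,\omega_j)$ are i.i.d. and $|\alpha_j|=q(\omega_j)$ for a nonincreasing function $q$. The *leader* $J$ is the index of smallest rank. Let $\omega<\omega'$ be the two smallest ranks, and put $M=q(\omega)$ and $M'=q(\omega')$. The index $J$ is uniform and independent of $(\omega,\omega')$, and $\mathbf EM\le\sqrt S\le k$.

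Let $F_r$ be the law of an entry conditioned to have rank greater than $r$. It is supported in $[-q(r),q(r)]$. Given $(J,\omega)$, the nonleading entries are i.i.d. from $F_\omega$. Put

$$
s(r)^2=1+q(r)^2+k\operatorname{Var}(F_r),\qquad Y_H=\sum_{j\in H}\alpha_jx_j+d_0 .
$$

#### 1) The interference is spread out

**Lemma 2.** Let $H\subseteq\{1,\dots,k\}$ with $|H|\ge k/3$. Conditionally on $\min_{j\in H}\omega_j=r$, the density of $Y_H$ is at most

$$
\frac{C\,(1+q(r)/k)}{\gamma\,s(r)} .
$$

*Proof:* Write $\mathcal Q(X,w)=\sup_z\Pr(z\le X\le z+w)$, $q=q(r)$ and $\bar q=\max\{q,1\}$. Under the conditioning, $Y_H-d_0$ has the law of

$$
X=\epsilon q\,x_{j_0}+\sum_{j\in H\setminus\{j_0\}}b_jx_j .
$$

Here $j_0$ is uniform on $H$, $\epsilon$ is a possibly biased sign, $(b_j)_{j\in H}$ are i.i.d. from $F_r$, and all are independent. The density of $X+d_0$ is at most $C\mathcal Q(X,1)$.

The unused variable $b_{j_0}$ is independent of $X$. Conditioning on a large rank stochastically decreases the magnitude, and $\mathbf E\alpha_1^2\le S/k\le1$. Thus $\Pr(|b_{j_0}|\le2)\ge3/4$. With $B=\sum_{j\in H}b_jx_j$, which is independent of $(j_0,\epsilon)$, we obtain

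$$
\mathcal Q(X,1)\le\tfrac43\,\mathcal Q(B+\epsilon qx_{j_0},7).
$$

For $B+\epsilon qx_{j_0}$ to lie in a given interval of length 7, $B$ must lie in a fixed interval of length $10\bar q$. Given $B$ and $\epsilon$, the spacing in (13) bounds the probability of a suitable $j_0$ by $C\big(1/(\gamma\bar q)+1/k\big)$. This bound is trivial when $q<1$.

Each summand of $B$ is within $3\bar q$ of its mean. By the Berry–Esseen theorem [17], the distribution function of $B$ is within $C\bar q/\sqrt{\operatorname{Var}B}$ of the normal one with the same mean and variance. Since $\operatorname{Var}B\ge(k/3)\operatorname{Var}(F_r)$,

$$
\mathcal Q(B,10\bar q)\le\min\left\{1,\frac{C\bar q}{\sqrt{\operatorname{Var}B}}\right\}\le\frac{C\bar q}{s(r)} .
$$

Multiplying the two bounds proves the lemma. ∎

#### 2) Information about nonleaders

**Lemma 3.** $\displaystyle\sum_{j=1}^k\big(\mathbf E[\iota_j\mid J\ne j]\big)_+\le K_0$, where $K_0=C\log(1/\gamma)$.

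*Proof:* Let $P$ be the law of $(\alpha_j,Y)$, and $P'$ its law given $J\ne j$. Each marginal of $P'$ has density at most $k/(k-1)$ with respect to the corresponding marginal of $P$. Writing $\mathsf I$ for mutual information,

$$
\mathbf E[\iota_j\mid J\ne j]=\mathrm{KL}(P'\|F\times p)-\mathrm{KL}(P'\|P)
\le \mathsf I(\alpha_j;Y\mid J\ne j)+2\log\frac{k}{k-1}. \tag{14}
$$

Draw $H$ uniformly among the subsets of size $\lceil k/2\rceil$ that contain $J$. The row has the same law given $j\notin H$ as given $J\ne j$. Therefore

$$
\mathsf I(\alpha_j;Y\mid J\ne j)\le \mathsf I(\alpha_j;\omega,H\mid j\notin H)+\mathsf I(\alpha_j;Y\mid\omega,H,\ j\notin H). \tag{15}
$$

Given $(\omega,H)$, the entries outside $H$ are i.i.d. from $F_\omega$ and independent of $Y_H$. Moreover, $Y_H$ has the conditional law of Lemma 2 with $r=\omega$.

Since $dF_\omega/dF\le1/(1-\omega)$ and $\omega$ is independent of $H$, the first term on the right of (15) is at most $-\mathbf E\log(1-\omega)=1/k$.

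For the second term, fix $(\omega,H)$. Independence gives

$$
\sum_{j\notin H}\mathsf I(\alpha_j;Y)\le \mathsf I\big((\alpha_j)_{j\notin H};Y\big)=h(Y)-h(Y_H),
$$

where $h$ is differential entropy under this conditioning. Given also $J$ and $\alpha_J$, the variance of $Y$ is at most $Cs(\omega)^2$. Its mean has magnitude at most $CM$, because $|\sum_jx_j|\le3/2$. Hence $h(Y)\le\log(Cs(\omega))$, and Lemma 2 yields

$$
h(Y)-h(Y_H)\le\log(C/\gamma)+M/k .
$$

Now average over $(\omega,H)$, using $\mathbf EM\le k$ and $\Pr(j\notin H)\ge1/3$. The second terms in (15) sum over $j$ to at most $3\log(C/\gamma)$. Since $\gamma\le1/2$ and the right side of (14) is nonnegative, the lemma follows. ∎

#### 3) Information about the leader

Write $\log_+z=\max\{\log z,0\}$ and $L(z)=\min\{\ell^{-1}\log_+z,\,1\}$. Define

$$
G=L(M)-L(M'),\qquad \xi=(\iota_J-\ell G)_+ .
$$

**Lemma 4.** $\mathbf E\xi^2=O(\log^2\ell)$, with a constant depending only on MAR.

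*Proof:* Let $s'=s(\omega')$, and let $p_0(z)=(2\ell)^{-1}(1+|z|)^{-1-1/\ell}$, which is a probability density. Consider

$$
T_1=s'p_J(Y-\alpha_Jx_J),\quad T_2=\frac{p_0(Y)}{p(Y)},\quad T_3=\frac{1+|Y|}{\max\{M,s'\}},\quad T_4=\frac{1+|Y|+M}{e^\ell}.
$$

Each has bounded mean:

- Given $(J,\omega')$, the variable $Y-\alpha_Jx_J$ has the law in Lemma 2 with $H=\{1,\dots,k\}\setminus\{J\}$ and $r=\omega'$. Since $p_J$ integrates to one, $\mathbf ET_1\le C\gamma^{-1}(1+\mathbf EM'/k)\le C/\gamma$.
- $\mathbf ET_2=1$.
- As in the proof of Lemma 3, $\mathbf E[(Y-\alpha_Jx_J)^2\mid J,\omega']\le Cs'^2$. Hence $\mathbf ET_3\le C$.
- $\mathbf EY^2\le1+9S/4$ and $\mathbf EM\le e^\ell$, so $\mathbf ET_4\le C$.

By the definitions,

$$
\iota_J=\log(T_1T_2T_3)+\log(2\ell)+\log_+(M/s')+\ell^{-1}\log(1+|Y|).
$$

Because $s'\ge\max\{1,M'\}$, we have $\log_+(M/s')\le\ell G+\log_+T_4$. For $\ell\ge1$, the last term is at most $1+\log_+T_4$. Thus

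$$
\xi\le\log(2e\ell)+2\sum_{r=1}^4\log_+T_r .
$$

The inequality $(\log_+z)^2\le z$ finishes the proof. ∎

The pair $(\lambda,\mu)=(k-2)(\omega,\omega')$ has density at most $\frac{k(k-1)}{(k-2)^2}e^{-\mu}$ on $\{0<\lambda<\mu\}$. Also, $G=\varphi(\lambda)-\varphi(\mu)$ for a nonincreasing $\varphi$ with values in $[0,1]$. Lemma 5 in Appendix E therefore gives

$$
\mathbf E[1-e^{-\sigma G}]\le(1+O(1/k))\,\Psi(\sigma)\qquad\text{for all }\sigma>0. \tag{16}
$$

#### 4) Some active column receives little information

Let $J_i$ be the leader in row $i$, and put

$$
W_j=\frac1\ell\sum_{i:J_i=j}(\iota_{ij})_+,\qquad R_j=\sum_{i:J_i\ne j}\iota_{ij}.
$$

Then $Z_j\le\ell W_j+R_j$. By Lemma 3 and Markov's inequality, there is a deterministic set $\mathcal J$ of at least $k/2$ indices for which

$$
\mathbf E[\iota_j\mid J\ne j]\le4K_0/k,\qquad \mathbf E[\xi^2\mid J=j]\le4\mathbf E\xi^2 .
$$

Let $\mathcal F_j$ record which rows $j$ leads and the contents of those rows. Given $\mathcal F_j$, the other rows are i.i.d., each conditioned on $J\ne j$. For $j\in\mathcal J$ this gives $\mathbf E[R_j\mid\mathcal F_j]\le4K_0D$.

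Since $\mathbf Ee^{-\iota_j}=1$, we also have $\mathbf E[e^{-R_j}\mid\mathcal F_j]\le(1-1/k)^{-m}\le e^{2D}$. By Jensen's inequality, the negative part of $R_j$ has conditional mean at most $\log(1+e^{2D})\le2D+1$. Therefore

$$
\mathbf E[(R_j)_+\mid\mathcal F_j]\le(4K_0+2)D+1. \tag{17}
$$

Take $w=\sqrt{\log n}$ in Lemma 1, so that $\tau=(1-o(1))\log(n/k)$. We will construct events $E_j\in\mathcal F_j$ and a number $\rho>0$ such that

$$
k\min_{j\in\mathcal J}\Pr(E_j)\to\infty,\qquad \ell W_j\le\tau-\rho\ \text{ on }E_j. \tag{18}
$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $u/v\to0$.* By (7) and (8), $D\le(1-\delta/2)\log k$ for large $n$. Let $E_j$ be the event that $j$ leads no row. Then $\Pr(E_j)=(1-1/k)^m\ge k^{-1+\delta/3}$, and (18) holds with $\rho=\tau$.

*Case 2: $v=O(u)$.* Here $u\to\infty$, $D=O(u)$ and $\tau\sim\log n$. Set
$$E_j=\{W_j\le(1-\delta/8)u\},\qquad \rho=(\delta/16)\log n.$$
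The second part of (18) holds for large $n$.

The variable $W_j$ is a sum of $m$ independent copies of a variable $X$ with $0\le X\le\mathbf 1\{J=j\}(G+\xi/\ell)$. Recall that $G$ is independent of $J$. By Lemma 4 and (16), uniformly in $j\in\mathcal J$ and $\sigma>0$,

$$
\mathbf EX^2=O(1/k),\qquad k(1-\mathbf Ee^{-\sigma X})\le(1+o(1))\Psi(\sigma)+o(1)\,\sigma .
$$

Also $1-\mathbf Ee^{-\sigma X}\le1/k$, and (8) gives $D\Psi(\sigma)\le(1-\delta)(\sigma u+v)$. Hence, for large $n$,

$$
-\log\mathbf Ee^{-\sigma W_j}\le(1-\delta/2)(\sigma u+v)\qquad\text{for all }\sigma>0. \tag{19}
$$

If $\mathbf EW_j\le(1-\delta/4)u$, then $\operatorname{Var}W_j=O(u)$ and Chebyshev's inequality give $\Pr(E_j)\ge1/2$.

Otherwise, tilt the law by $e^{-\sigma W_j}$, choosing $\sigma$ so that the tilted mean is $(1-\delta/4)u$. This is possible because the tilted mean is continuous in $\sigma$ and tends to zero, as $\Pr(W_j=0)>0$. The summands remain independent, and their second moments grow by a factor of at most $k/(k-1)$. The tilted variance is thus $O(u)$, so $W_j$ lies within $\delta u/8$ of its tilted mean with tilted probability at least $1/2$. Undoing the tilt and using (19),

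$$
\Pr(E_j)\ge\tfrac12\,e^{\sigma(1-3\delta/8)u}\,\mathbf Ee^{-\sigma W_j}\ge\tfrac12k^{-1+\delta/2}.
$$

This proves (18) in both cases.

#### 5) Completion of the proof

In either case, $E_j$ bounds from above a sum of nonnegative row contributions, and a row contributes only to its leader. For $j\ne j'$, the contributions $X,X'$ of one row therefore satisfy $XX'=0$.

If $g_1,g_2$ are bounded and nonincreasing, then $g_1(0)-g_1(X)$ and $g_2(0)-g_2(X')$ are nonnegative with product zero. Hence $\operatorname{Cov}(g_1(X),g_2(X'))\le0$. Replacing $(X,X')$ by an independent pair with the same marginals, one row at a time, shows that
$$\Pr(E_j\cap E_{j'})\le\Pr(E_j)\Pr(E_{j'}).$$

Let $N$ count the indices $j\in\mathcal J$ for which $E_j$ occurs, and let $N'$ count those for which, in addition, $R_j>\rho$. Then $\operatorname{Var}N\le\mathbf EN$ and $\mathbf EN\to\infty$. By (17),

$$
\mathbf EN'\le\pi\,\mathbf EN,\qquad \pi=\frac{(4K_0+2)D+1}{\rho}.
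$$

If $N>N'$, then some $Z_j\le\tau$. Consequently

$$
\Pr\Big(\min_jZ_j>\tau\Big)\le\Pr(N<\mathbf EN/2)+\Pr(N'\ge\mathbf EN/2)\le o(1)+2\pi .
$$

In Case 1, $2\pi=(8K_0+4)D/\log(n/k)+o(1)$. In Case 2, $\pi=O(1/\ell)\to0$. Lemma 1 now gives (9). ∎

### C. Proof of Theorem 2

We may take $m=\lceil(1+\delta)k\Lambda\rceil$, so that $D=O(\log n)$. Choose $\sigma=\sigma(n)$ with

$$
\frac{\sigma u+v}{\Psi(\sigma)}\le(1+\delta/3)\Lambda(u,v). \tag{20}
$$

This can be done within a compact subset of $(0,\infty)$ depending only on $\delta$. Indeed, $\sigma/\Psi(\sigma)$ is increasing with limit $e$ at zero, and $1/\Psi(\sigma)$ is decreasing with limit one at infinity. Clipping $\sigma$ to a large enough compact interval therefore increases the left side of (20) by a factor arbitrarily close to one. In particular, $\lambda_t$ is bounded and $\Psi(\sigma)$ is bounded away from zero.

Use the threshold $\tau=(1+\eta)\log n+2\ell+v$. For large $n$, $\log|\mathcal B|\le2\ell+v$. Write $z$ for one summand in (12).

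#### 1) False alarms

An inactive entry $a$ is independent of $y$. Given $\lambda\le\lambda_t$, it is uniform on $[-r,r]$ for some $r\le e^\ell$. For any $y_i$, any $b\in\mathcal B$ and $\ell\ge1$,

$$
\mathbf E\left[\frac{|a|}{1+|y_i-ab|}\,\Big|\,\lambda\right]\le\frac12\int_{-r}^r\frac{da}{1+|y_i-ab|}\le\int_0^r\frac{da}{1+a/2}\le2\ell .
$$

Hence $\mathbf E[e^z\mid y]\le1+2\ell e^{-\eta\ell}\lambda_t/k=1+o(1/k)$. By Markov's inequality and a union bound, the probability of any false alarm is at most

$$
n|\mathcal B|\,e^{-\tau+o(D)}\le n^{-\eta+o(1)}\to0 .
$$

#### 2) Missed detections

Fix $j\in I$ and $b\in\mathcal B$ with $|b-x_j|\le e^{-\ell}$. Then $|y_i-a_{ij}b|\le1+|y_i-a_{ij}x_j|$.

In row $i$, let $\lambda$ be the variable in (11) for column $j$, and let $\mu$ be the least such variable among the other active columns. Given $\mu$, each of those other entries has magnitude at most $e^{\ell\varphi_t(\mu)}$ and is nonzero with probability at most $1/(k-1)+\lambda_t/k$. Their signs are independent and symmetric, so (4) gives

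$$
\mathbf E\big[(y_i-a_{ij}x_j)^2\mid\lambda,\mu\big]=O\big(e^{2\ell\varphi_t(\mu)}/\mathsf{MAR}\big).
$$

Suppose that $\lambda\le\min\{\mu,\lambda_t\}$. Since $\log(1/\mathsf{MAR})=o(\ell)$, Chebyshev's inequality and the uniformity of $U$ give

$$
z/\ell\ge\varphi_t(\lambda)-\varphi_t(\mu)-2\eta
$$

with conditional probability $1-o(1)$, uniformly in $x,j,\lambda$ and $\mu$.

The variables $\lambda$ and $\mu$ are independent. The first has density $1/k$, and the density of the second tends to $e^{-\mu}$ in $L^1$. Since $z\ge0$, Lemma 5 yields

$$
k\,\mathbf E[1-e^{-\sigma z/\ell}]\ge\Psi(\sigma)-2\sigma\eta\lambda_t-o(1).
$$

By a Chernoff bound and a union bound over $j\in I$, the probability of any missed detection is at most

$$
\exp\Big\{v+\sigma\big[(1+\eta)u+2+v/\ell\big]-D\big[\Psi(\sigma)-2\sigma\eta\lambda_t-o(1)\big]\Big\}.
$$

By (20), $D\Psi(\sigma)\ge\frac{1+\delta}{1+\delta/3}(\sigma u+v)$. For a small enough $\eta=\eta(\delta)$, the exponent is therefore at most $-c(\sigma u+v)+O(1)$ for some $c=c(\delta)>0$. It tends to $-\infty$ because $v\to\infty$. ∎

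### D. Proof of Theorem 3

Here $x_j=\pm1$ on $I$. Choose $\eta\in(0,1/10)$ with $(1-3\eta)^2(1+\delta)>1$, and then a large integer $R\ge e^{1/\eta}$. Put

$$
T=\left\lfloor\frac{(1-\eta)\ell}{\log(2e(1+R))}\right\rfloor,\qquad p=\frac{(1-\eta)T}{k}\le1 .
$$

If $R$ is large enough, then $T\ge(1-2\eta)\ell/\log R$ for large $n$. The set $\mathcal V=\{V\in\mathbb Z^{RT}:\|V\|_1\le T\}$ satisfies

$$
|\mathcal V|\le2^T\binom{RT+T}{T}\le(2e(1+R))^T\le e^{(1-\eta)\ell}.
$$

Take distinct numbers $c_1,\dots,c_{RT}\in(0,\sqrt{S/T}\,]$, to be chosen below. An entry is zero with probability $1-p$. Otherwise it equals $\pm c_r$, with the sign and the index $r$ uniform. This law is admissible, and each measurement has the form $y_i=\langle c,V\rangle+d_i$, where $V$ is a vector of signed counts.

Let $\hat V\in\mathcal V$ minimize $|y_i-\langle c,\hat V\rangle|$. Say that row $i$ is a *hit* for column $j$ if $|a_{ij}|=c_r$ for some $r$ with $\hat V_r\ne0$. The score is the number of hits, and the threshold is $(1-2\eta)mp$.

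*Active columns.* Condition on $a_{ij}\ne0$, where $j\in I$. The conditional law of $V$ does not depend on $j$, $x$ or $c$. Since $T\to\infty$, we have $V\in\mathcal V$ with probability $1-o(1)$.

If the $c_r$ are drawn independently and uniformly, then for fixed $V\ne V'$,

$$
\Pr\big(|\langle c,V-V'\rangle|\le2T\big)\le4T^{3/2}e^{-\ell}.
$$

The sum of these bounds over $V'\in\mathcal V$ is $o(1)$. We can therefore fix $c$ so that, with conditional probability $1-o(1)$, no $V'\in\mathcal V\setminus\{V\}$ is this close. As $\Pr(|d_i|>T)\to0$, we get $\hat V=V$ with conditional probability $1-o(1)$.

Another active entry uses the same index $r$ with probability at most $kp/(RT)\le1/R\le\eta/2$. Thus, for large $n$, each row is independently a hit with probability at least $(1-\eta)p$. A Chernoff bound shows that column $j$ is missed with probability at most $e^{-\eta^2mp/2}$.

*Inactive columns.* The vector $\hat V$ has at most $T$ nonzero coordinates. Given $y$, each row is therefore independently a hit with probability at most $p/R$. Markov's inequality applied to $R^{\#\text{hits}}$ bounds the false-alarm probability by

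$$
e^{mp}R^{-(1-2\eta)mp}\le R^{-(1-3\eta)mp}.
$$

Finally, $mp\ge(1-3\eta)[(1+\delta)\log n+C_\delta\log k]/\log R$. With $C_\delta=8\eta^{-2}\log R$, the union bounds over active and inactive columns both tend to zero. ∎

### E. The Variational Problem and the ML Benchmark

**Lemma 5.** For $\sigma>0$ and measurable $\varphi:[0,\infty)\to[0,1]$, let

$$
\Phi(\varphi)=\iint_{0<\lambda<\mu}e^{-\mu}\left(1-e^{-\sigma(\varphi(\lambda)-\varphi(\mu))}\right)d\lambda\,d\mu .
$$

Then $\Phi(\varphi)\le\Phi(\varphi_t)=\Psi(\sigma)$, where $t$ is given by (5).

*Proof:* Define

$$
P(\lambda)=\int_0^\lambda e^{-\sigma\varphi_t(\mu)}d\mu,\qquad Q(\lambda)=\int_\lambda^\infty e^{-\mu+\sigma\varphi_t(\mu)}d\mu .
$$

The functional $\Phi$ is concave, so it lies below its tangent at $\varphi_t$:

$$
\Phi(\varphi)-\Phi(\varphi_t)\le\sigma\int_0^\infty(\varphi-\varphi_t)(PQ)'\,d\lambda .
$$

We check that the integrand is nonpositive.

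- On $[t,\lambda_t]$ we have $g'=-g/2$, $e^{-\sigma\varphi_t}=ge^{2-2g}$ and $e^{-\lambda}=e^{-\lambda_t}g^2$. Using $P(t)=te^{-\sigma}=e^{2-2/t}$ and $Q(\lambda_t)=e^{-\lambda_t}$, we find $P=e^{2-2g}$ and $Q=e^{-\lambda_t}e^{2g-2}$. Thus $(PQ)'=0$.
- On $[0,t]$, the function $(PQ)'=e^{-\sigma}Q-\lambda e^{-\lambda}$ is decreasing and, by continuity, vanishes at $t$. It is therefore nonnegative, while $\varphi\le1=\varphi_t$.
- On $[\lambda_t,\infty)$, $(PQ)'=e^{-\lambda}(1-P)\le0$, while $\varphi\ge0=\varphi_t$.

It remains to compute the value. Since $e^{-\lambda_t}=t^2e^{-t}$,

$$
\begin{aligned}
1-\Phi(\varphi_t)&=\int_0^t\mu e^{-\mu}d\mu+e^{-\lambda_t}\int_t^{\lambda_t}g\,d\mu+\int_{\lambda_t}^\infty e^{-\mu}(1+\mu-\lambda_t)\,d\mu\\
&=1-(1+t)e^{-t}+2e^{-\lambda_t}\left(\frac1t-1\right)+2e^{-\lambda_t}\\
&=1-(1-t)e^{-t}.\qquad\blacksquare
\end{aligned}
$$

*Proof of Proposition 1:* ML selects the $k$-set $H$ minimizing $\|P_H^\perp y\|$, where $P_H^\perp$ projects orthogonally to the columns indexed by $H$. Fix $H$ with $|I\setminus H|=r\ge1$, and let $w=\sum_{j\in I\setminus H}a_jx_j$. This vector has i.i.d. Gaussian entries of variance at least $rS/k$, and it is independent of $d$ and of the columns in $H$. We have

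$$
P_H^\perp y=P_H^\perp(w+d),\qquad \|P_I^\perp y\|^2\le\|P_{I\cap H}^\perp d\|^2=\|P_H^\perp d\|^2+\chi_r^2,
$$

where the chi-squared variable is independent of $(P_H^\perp w,P_H^\perp d)$. A Chernoff bound with parameter $1/4$ shows that $H$ fits at least as well as $I$ with probability at most

$$
2^{r/2}\left(1+\frac{rS}{4k}\right)^{-(m-k)/2}\le\left[\sqrt2\,(1+S/4)^{-(m-k)/(2k)}\right]^r .
$$

There are at most $(kn)^r$ such sets. The total error probability is thus at most $\sum_{r\ge1}(\sqrt2(kn)^{-\delta})^r\to0$.

For necessity, take all nonzero entries equal to one and the support uniformly random. Given $A$, the mutual information between the support and $y$ is at most $\frac m2\log(1+S)$. Fano's inequality and $\log\binom nk\ge k\log(n/k)$ give the claim. ∎
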